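# Scheduling Polyhedra with Release Dates and Deadlines Are Universal

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the convex hull of the completion time vectors of equal-length jobs that are scheduled on one machine, without preemption, within integral time windows. For unit jobs, we show that every polytope given by a rational extended formulation is a scaled section of such a hull, with a number of jobs polynomial in the encoding length of the formulation. For each fixed length $p\ge 2$, every stable set polytope is affinely isomorphic to a face of such a hull. Minimizing a weighted sum of completion times under release dates and deadlines is strongly NP-hard even if all jobs have length 2.

## 1 Introduction

This paper is about the one-machine problem $1|r_j,d_j,p_j=p|\sum_j w_jC_j$. There are $n$ jobs, all of length $p$. Job $j$ must be processed without interruption between its release date $r_j$ and its deadline $d_j$, and $C_j$ denotes its completion time. The numbers $p$, $r_j$ and $d_j$ are integers.

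Let $P$ be the convex hull of the vectors $(C_1,\dots,C_n)$ of feasible schedules. For a fixed order of the jobs, feasibility is a system of difference constraints with integral data. Hence $P$ is spanned by the schedules with integral completion times, and we consider only those.

Without deadlines, supermodularity governs the subject. Queyranne [14] described the convex hull for arbitrary processing times and no release dates by inequalities of the form
$$\sum_{j\in S}p_jC_j\ge g(S),\tag{1}$$
with $g$ supermodular. Goemans [9] showed that, with release dates, a time-indexed relaxation of Dyer and Wolsey [6] projects onto a polyhedron of the same kind. For unit jobs this polyhedron is the convex hull itself; see also Queyranne and Schulz [15].

Reversing time gives a second family of inequalities for deadlines. Both [9] and [15] observe that the two families together do not describe $P$ for unit jobs. This leaves two questions. Which inequalities are missing? And for unit jobs the problem can still be solved as an assignment problem, but does it remain tractable for jobs of equal length?

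We answer both questions. For $p=1$, we show that the missing inequalities are arbitrary. Let $Q\subseteq\mathbb R^k$ be any polytope, given as a projection of the solution set of a rational linear system. We construct in polynomial time an instance, a rational vector $c$ and a small rational $\varepsilon>0$ such that
$$Q=\{x:\ c+\varepsilon\,(x,-x,0,\dots,0)\in P\}.$$
Conversely, $P$ is a projection of an assignment polytope. Its sections therefore capture exactly the polytopes that have compact rational extended formulations. In particular, every integer vector occurs among the coefficient differences of an indispensable inequality, and coefficients of size $2^{n^{\Omega(1)}}$ cannot be avoided.

For every fixed $p\ge2$, we show that the stable set polytope of any graph is affinely isomorphic to a face of $P$, for an instance of linear size. The scheduling problem is then strongly NP-hard, and $P$ need not have an extended formulation of polynomial size.

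To our knowledge, the complexity of this problem was open even when $p$ is part of the input; see Kravchenko and Werner [13] for a survey of equal-length problems. Its natural simplifications are polynomial. Feasibility can be decided in $O(n\log n)$ time [8]. The case of equal weights was solved by Simons [16], and the case without deadlines by Baptiste [1]. Brucker and Kravchenko [3] treat both by linear programming. Without release dates, or with $p=1$, one has an assignment problem. Hardness was known for two different non-unit lengths [7], and for $p=2$ when each job has an arbitrary cost for each start time [4].

Both of our results exploit concavity, which is easiest to see in an example. The inequalities (1) are obtained in [9] from the first moment of the times at which the machine is busy. Consider instead the second moment. If $n$ unit jobs fill $[0,n]$, then $\sum_jC_j^2$ is constant, and so the valid inequality
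$$\sum_j\,(C_j-r_j-1)(d_j-C_j)\ge0\tag{2}$$
is *linear*. For the windows $[0,2]$, $[1,3]$, $[0,3]$, it reads $3C_1+5C_2+4C_3\ge25$. It cuts off the point $(2,2,2)$, which no bound on a sum of completion times does. Inequality (2) is tight exactly when every job is at one end of its window. Thus a linear objective can remove the interior of a window and leave only a few isolated choices.

Universality theorems are known in other settings. Billera and Sarangarajan [2] proved one for traveling salesman polytopes, and De Loera and Onn [5] for three-way transportation polytopes. The encoding of linear equations by equal flows in Lemma 2 follows an idea of Itai [12]. The difficulty here is that a job can only be confined to an interval, and that it contributes only one coordinate.

## 2 Universality for unit processing times

In this section $p=1$, and *slot* $t$ is the interval $[t-1,t]$. It is convenient to work with more general instances. We are given a finite set of integers, called slots, and equally many jobs, each with a *list* of allowed slots. A *fractional schedule* is a doubly stochastic matrix $(y_{jt})$ with $y_{jt}=0$ unless $t$ is on the list of $j$. The *mean* of job $j$ is $\sum_t t\,y_{jt}$.

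A list is a *window* if it consists of all the slots in some interval. If all lists are windows, we obtain an ordinary instance as follows. For each integer between the first and the last slot that is not itself a slot, add a job fixed there, and then translate time. By Birkhoff's theorem, $P$ is the set of vectors of means of fractional schedules, up to this translation and the constant coordinates.

Fix a nonempty polytope
$$Q=\{x\in\mathbb R^k:\ Ax+Bz\ge\beta\text{ for some }z\}$$
with rational data. "Polynomial" refers to the encoding length of $A$, $B$ and $\beta$. A translation of $Q$ can be absorbed into $c$, so we assume that $Q\subseteq\mathbb R^k_+$. We first represent $Q$ using short lists, and then replace the lists by windows. We start with a standard normal form.

**Lemma 1.** *One can construct in polynomial time a system of equations in variables $z_0,\dots,z_m\ge0$, and an integer $U\ge 1$, with the following properties. Each side of each equation is a sum of variables, with repetitions allowed. A vector $x$ lies in $Q$ if and only if there is a solution with $z_0=1$ and $(z_1,\dots,z_k)=x$. In that case there is such a solution with $\sum_iz_i\le U$.*

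*Proof.* Write the auxiliary variables as differences of nonnegative variables, add slack variables and clear denominators. Multiply the constant terms by $z_0$, and move negative terms to the other side. Then expand each coefficient in binary, using new variables defined by equations $z'=z+z$.

The solutions with $z_0=1$ form a pointed polyhedron that projects onto $Q$, so every vertex of $Q$ is the image of a vertex. Cramer's rule gives a bound $U$ of polynomial length on the coordinate sum of these vertices. The bound extends to all of $Q$ by taking convex combinations. ∎

**Lemma 2.** *One can construct in polynomial time an instance with slots $\pm1,\dots,\pm N$ and a fractional schedule $y^0$, with jobs of two kinds.*

- *A* list job *has 4 or 6 allowed slots. In $y^0$ it has mean 0, and its entries are at most $1/2$.*
- *A* window job *has a window and a* target, *which depends on a parameter $\eta>0$. For $1\le i\le k$, jobs $i$ and $k+i$ are window jobs with targets $u_i+\eta x_i$ and $-u_i-\eta x_i$, where $u_i$ is an integer. No other target depends on $x$.*

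*For $\eta\le1/U$ and $x\in\mathbb R^k$, the following hold.*

1. *If some fractional schedule gives every window job its target as its mean, then $x\in Q$.*
2. *If $x\in Q$, there is such a fractional schedule $y$ in which every list job has mean 0, and $|y_{jt}-y^0_{jt}|\le\eta U$ for all $j,t$.*

*Proof.* We first build an instance on the slots $1,\dots,N$ from four types of *devices*. Each device has input slots and output slots.

- A *link* is one job whose list consists of one input and one or two other slots, its outputs. It has no target.
- A *splitter* is one job with window $\{u-1,u,u+1\}$ and target $u$. Its input is $u$ and its outputs are $u\pm1$.
- A *comparator* is two jobs with window $\{u-1,u,u+1\}$ and target $u$. Its inputs are $u\pm1$ and its output is $u$.
- A *meter* set to $\xi$ is one job with window $\{u,u+1\}$ and target $u+\xi$. Its input is $u$ and its output is $u+1$.

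Every slot will be an input of exactly one device, so that there are as many jobs as slots.

Form a digraph whose nodes are the slots and the devices. Each device $\Delta$ has an arc from each of its inputs $u$ and an arc to each of its outputs $v$. Given a fractional schedule, put flow $1-\sum_{j\in\Delta}y_{ju}$ on $(u,\Delta)$ and flow $\sum_{j\in\Delta}y_{jv}$ on $(\Delta,v)$. This is a nonnegative circulation. Flow is conserved at a slot because the slot is full, and at a device because it has as many jobs as inputs. If the targets are met, then the two outflows of a splitter are equal, the two inflows of a comparator are equal, and a meter set to $\xi$ carries flow $\xi$.

Conversely, a nonnegative circulation with flow at most 1 through each slot defines a fractional schedule by the same formulas, if the two jobs of a comparator are treated identically. This schedule meets the targets when the circulation has the three properties above. Let $y^0$ correspond to the zero circulation. Then $|y_{jt}-y^0_{jt}|$ is at most the flow through $t$.

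We now assemble the devices. Each splitter, comparator and meter receives its own consecutive slots. Each of its outputs is the input of a link with one output, and can thus be *wired* to any other slot. Let $D\ge2$ be the smallest power of 2 such that no variable occurs more than $D$ times in the system of Lemma 1.

- For each variable $z_i$, wire splitters into a complete binary tree with $D$ leaves. If $i\le k$, precede the root by a meter set to $\eta x_i$, where $x_0=1$. The *entry* of $z_i$ is the input of this meter, or of the root if $i>k$.
- Add slots $s_0,\dots,s_m$. The slot $s_i$ is the input of a link whose outputs are the entry of $z_i$ and, if $i<m$, the slot $s_{i+1}$.
- For each equation, take a comparator. For each occurrence of $z_i$ on the left (right) side, wire a separate leaf of the tree of $z_i$ to the left (right) input.
- Wire the remaining leaves and the outputs of the comparators to $s_0$.

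Suppose that the targets are met, and let $\eta z_i$ be the flow through the entry of the $i$th variable. Each leaf of its tree carries $\eta z_i/D$. The comparators then enforce the equations, and the meters enforce $z_i=x_i$ for $0\le i\le k$. Hence $x\in Q$.

Conversely, a solution with $z_0=1$, $(z_1,\dots,z_k)=x$ and $\sum_iz_i\le U$ defines a circulation with the three properties. Every directed cycle passes through $s_0$, so the flow through any slot is at most $\eta\sum_iz_i\le\eta U\le1$.

Finally, we add the slots $-1,\dots,-N$. Each window job gets a mirror image, with negated window and negated target. Each link $j$, with list $\Lambda$, is replaced by two list jobs with list $\Lambda\cup-\Lambda$. Jobs $i$ and $k+i$ are the $i$th meter and its mirror image.

A fractional schedule $y$ of the first instance extends to the doubled one. Mirror the window jobs, and give both copies of link $j$ the amount $y_{ju}/2$ in each of the slots $u$ and $-u$. These copies have mean 0 and entries at most $1/2$. Extending $y^0$ in the same way, we obtain part 2.

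In the other direction, fold a fractional schedule of the doubled instance. That is, identify $u$ with $-u$, and average each pair of corresponding jobs. The result is a fractional schedule of the first instance, and it meets the targets if the given one does. This proves part 1. ∎

We next eliminate the list jobs. Number them $h=1,\dots,H$, and put
$$M=(H+1)(2N+1)^6+1.$$
Move each slot $u$ to $Mu$, and multiply the windows and targets by $M$.

Consider list job $h$. Let $\Lambda\subseteq\{\pm1,\dots,\pm N\}$ be its list and $\ell=|\Lambda|$. For $u\in\Lambda$, define
$$\kappa=\prod_{v\in\Lambda}(N+1-v),\qquad q=M(N+1+h),\qquad t_u=\kappa+\frac{h\kappa}{N+1-u}.$$
The $t_u$ are integers that increase strictly with $u$, and $0<t_u<M$. Set $\theta_u=(q-Mu)/t_u$. The $t_u$ have been chosen so that
$$\theta_u=\frac{M(N+1-u)}{\kappa}\qquad\text{and}\qquad\frac1{\theta_u}=\frac{t_u-\kappa}{hM}.\tag{3}$$
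Thus $\theta_u$ is an affine function of $u$, while $1/\theta_u$ is an affine function of $t_u$. Also $0<\theta_u\le M$.

We replace job $h$ by a *gadget* with $\ell+1$ new slots and $\ell+2$ new jobs. The slots are the *pivot* $q$ and the *tips* $q+t_u$ for $u\in\Lambda$. They lie after all the slots $Mu$ and after the slots of gadgets $1,\dots,h-1$. For each $u\in\Lambda$ there is a job called *lever* $u$, whose window extends from $Mu$ to $q+t_u$. There are also two *ballast* jobs, whose window extends from the first tip to the last.

Given numbers $\delta_u$ for $u\in\Lambda$, consider the following assignment of these jobs:
$$
\begin{array}{l|ccc}
 & \text{slot }Mu & \text{slot }q & \text{slot }q+t_u\\ \hline
\text{lever }u & y^0_{hu}+\delta_u & \frac1\ell-(1+\theta_u)\delta_u & 1-\frac1\ell-y^0_{hu}+\theta_u\delta_u\\[2pt]
\text{each ballast job} & 0&0&\frac12\left(\frac1\ell+y^0_{hu}-\theta_u\delta_u\right)
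\end{array}\tag{4}
$$
For $\delta=0$ we call it the *reference assignment*. It is nonnegative, gives each job one unit, and exactly fills the pivot and the tips. We define the target of each new job to be its mean in the reference assignment.

After all $H$ replacements, every job has a window and a target. The next two lemmas show that a gadget behaves like the list job it replaces.

**Lemma 3.** *Suppose that $\sum_u\delta_u=\sum_uu\,\delta_u=0$, and that $y^0_{hu}+\delta_u\ge0$ and $|\delta_u|\le\frac1{6(M+1)}$ for all $u$. Then the assignment (4) is nonnegative, gives each job of the gadget one unit, meets their targets, and exactly fills the pivot and the tips.*

*Proof.* Nonnegativity follows from $\theta_u\le M$, $\frac1\ell\ge\frac16$ and $1-\frac1\ell-y^0_{hu}\ge\frac14$.

Compare (4) with the reference assignment. The total of each lever and the load of each tip are unchanged. The mean of lever $u$ changes by $(Mu-q)\delta_u+t_u\theta_u\delta_u=0$.

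Both $\theta_u$ and $\theta_ut_u=q-Mu$ are affine in $u$. Therefore $\sum_u\theta_u\delta_u=\sum_u\theta_ut_u\delta_u=0$. It follows that the load of the pivot is unchanged, and so are the total and the mean of each ballast job. ∎

**Lemma 4.** *In any fractional schedule that meets the targets of all gadgets, lever $u$ of each gadget uses only the slots $Mu$, $q$ and $q+t_u$.*

*Proof.* We use downward induction on $h$. Assume the claim for all gadgets after $h$. Then their levers do not use the slots of gadget $h$. No other job outside gadget $h$ has one of these slots in its window. Hence the slots of gadget $h$ are filled by its own jobs.

Define a price on the slots up to the last tip by
$$\pi(t)=0\ \text{ for }t<q,\qquad\pi(q)=1,\qquad\pi(q+t_u)=1+1/\theta_u .$$
To each job $j$ of the gadget we attach an affine function $L_j$ with $L_j\ge\pi$ on its window. By (3), $\pi$ agrees with an affine function on the tips, and we use this function for the ballast jobs. For lever $u$, we take
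$$L_j(t)=\frac{t-Mu}{q-Mu}.$$
This equals $\pi$ at $Mu$, $q$ and $q+t_u$. It is strictly larger than $\pi$ at every other slot of the window. This is clear for $Mu<t<q$. The remaining slots are the tips $q+t_v$ with $v<u$, and for these
$$L_j(q+t_v)=1+\frac{t_v}{q-Mu}>1+\frac{t_v}{q-Mv}=\pi(q+t_v).$$

Let $\mu_j$ be the target of job $j$. Summing over the jobs of the gadget gives
$$\sum_jL_j(\mu_j)=\sum_{j,t}y_{jt}L_j(t)\ \ge\ \sum_{j,t}y_{jt}\,\pi(t)=\pi(q)+\sum_u\pi(q+t_u).$$
The first and last expressions do not depend on $y$. The same computation for the reference assignment shows that they are equal. Hence $y_{jt}=0$ whenever $L_j(t)>\pi(t)$, which is the claim. ∎

We can now combine the pieces.

**Theorem 5.** *Let $Q=\{x\in\mathbb R^k: Ax+Bz\ge\beta\text{ for some }z\}$ be a nonempty polytope with rational data. One can construct in polynomial time an instance of $1|r_j,d_j,p_j=1|\sum_jw_jC_j$, a rational vector $c$ and a rational $\varepsilon>0$ such that*
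$$Q=\{x\in\mathbb R^k:\ c+\varepsilon\,(x,-x,0,\dots,0)\in P\}.$$

*Proof.* Take the instance above, with $\eta=1/(6(M+1)U)$ and $\varepsilon=M\eta$. Its slots lie between $-MN$ and $M(N+H+2)$. Hence only polynomially many fixed jobs are needed to make it an ordinary instance. The vector of targets has the form $c+\varepsilon(x,-x,0,\dots,0)$. We must show that a fractional schedule meets the targets if and only if $x\in Q$.

Let $x\in Q$, and take $y$ from Lemma 2, part 2. For each list job $h$, the numbers $\delta_u=y_{hu}-y^0_{hu}$ satisfy the hypotheses of Lemma 3. The assignment (4) puts the amount $y_{hu}$ in slot $Mu$. Substituting it for job $h$, for every $h$, gives a fractional schedule that meets all targets.

Conversely, suppose that a fractional schedule meets the targets. By Lemma 4, the $\ell+2$ jobs of a gadget fill its $\ell+1$ slots, and their remaining unit of work lies in the slots $Mu$ with $u\in\Lambda$. Give this unit to the list job that the gadget replaced. We obtain a fractional schedule as in Lemma 2, part 1, and so $x\in Q$. ∎

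In the next statement, an equation counts as two inequalities.

**Corollary 6.** *For every nonzero $a\in\mathbb Z^k$ there is an instance with unit jobs, of size polynomial in the encoding length of $a$, with the following property. Every finite linear description of $P$ contains an inequality $\sum_jw_jC_j\ge\gamma$ for which $(w_1-w_{k+1},\dots,w_k-w_{2k})$ is a positive multiple of $a$. In particular, there are instances for which every description with integer coefficients has a coefficient of absolute value $2^{n^{\Omega(1)}}$.*

*Proof.* Apply Theorem 5 to $Q=\{x\in[-1,1]^k:\ a^Tx\ge0\}$. Substituting $C=c+\varepsilon(x,-x,0,\dots,0)$ into a description of $P$ gives a description of $Q$. Since $Q$ is full-dimensional, this description contains a positive multiple of the facet-defining inequality $a^Tx\ge0$.

For the last statement, take $a=(1,2^L)$. Then $n$ is polynomial in $L$, and $w_2-w_4=2^L(w_1-w_3)\ge2^L$. ∎

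For unit jobs, the time-indexed relaxation studied in [9] is the assignment formulation. Theorem 5 and Corollary 6 thus also show what becomes of its projection when deadlines are added.

## 3 Hardness for equal processing times

We now fix any $p\ge2$. Let $G=(V,E)$ be a graph with $m$ edges and no isolated vertices. Its stable set polytope is the convex hull of the incidence vectors of its stable sets. Excluding isolated vertices loses nothing, because the stable set polytope of an induced subgraph is a face of that of the whole graph.

The idea is to force every job to an end of its window, as in (2). Jobs whose windows form a cycle then encode one binary variable. One unit of idle time shared by two jobs encodes a conflict between two variables.

A *fixed* job is one with $d_j=r_j+p$. Starting at time 0, the horizon consists of:

- a *left zone* of length $2mp$;
- for each edge, a fixed job followed by a *gap* of length $2p+1$, the last gap ending at time $T_0=5mp+m\le6mp$;
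- $24m$ consecutive fixed jobs;
- a *right zone* of length $2mp$, ending at time $T\le32mp$.

There will be $6m$ further jobs, called *movable*. A zone can hold at most $2m$ jobs. A gap can hold at most two, since $2p+1<3p$. Hence every zone and gap holds exactly that many in a feasible schedule.

The movable jobs thus occupy *positions* $s=1,\dots,6m$, numbered in order of time. Let $e_s$ be the earliest time at which a job in position $s$ can complete within its zone or gap. Then $e_{s+1}\ge e_s+2$. In a zone, the completion time is exactly $e_s$. In a gap it is either $e_s$ (*early*) or $e_s+1$ (*late*). The only combination that does not fit in a gap is a late first job with an early second job.

For each edge, give the first position of its gap to one endpoint and the second position to the other. Assign to each of the $2m$ gap positions $s$ its own position $\lambda(s)$ in the left zone and its own position $\rho(s)$ in the right zone. Form the triple
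$$(\lambda(s),\,s,\,\rho(s))\ \text{ if $s$ is first in its gap},\qquad(\rho(s),\,s,\,\lambda(s))\ \text{ if $s$ is second}.$$
For each vertex $v$, concatenate the triples of its gap positions, in any order, into a cyclic sequence $\Gamma_v$. These cycles partition the $6m$ positions.

For every two neighboring positions on a cycle, say $s<s'$, create a movable job $j$. We call $s$ and $s'$ its *ends*. Put
$$b_j=e_{s'},\qquad a_j=\begin{cases}e_s+1&\text{if $s$ is a gap position,}\\ e_s&\text{otherwise.}\end{cases}$$
Set $r_j=a_j-p$ and $d_j=b_j$, so that $a_j\le C_j\le b_j$. The instance has $n=31m$ jobs in all. Finally, define
$$w_j=\frac{b_j^2-e_s^2}{b_j-a_j},\qquad\Phi(C)=\sum_{j\text{ movable}}\left(b_j^2-w_j(b_j-C_j)\right)-\sum_{\sigma=1}^{6m}e_\sigma^2 .$$
The function $\Phi$ is affine in $C$.

**Lemma 7.** *In a feasible schedule, $\Phi(C)=0$ if every movable job occupies one of its two ends, and $\Phi(C)\ge1$ otherwise.*

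*Proof.* Let job $j$ have ends $s<s'$. We first show that
$$w_j\le b_j+e_s+\tfrac32.\tag{5}$$
If $a_j=e_s$, then $w_j=b_j+e_s$. Otherwise $s$ is a gap position and $s'=\rho(s)$. Then $e_s\le T_0-1$ and $b_j\ge T_0+24mp\ge5T_0$, so $b_j\ge5e_s+5$. Hence
$$w_j-(b_j+e_s)=\frac{b_j+e_s}{b_j-e_s-1}\le\frac32 .$$

Each position holds exactly one movable job. Therefore $\Phi(C)=\sum_j\varphi_j$, where
$$\varphi_j=b_j^2-e_\sigma^2-w_j(b_j-C_j)$$
and $\sigma$ is the position of $j$. The window of $j$ implies that $s\le\sigma\le s'$.

If $\sigma=s$, then $C_j=a_j$. If $\sigma=s'$, then $C_j=b_j$. In both cases $\varphi_j=0$. If $s<\sigma<s'$, then $C_j\ge e_\sigma$ and (5) give
$$\varphi_j\ge(b_j-e_\sigma)(b_j+e_\sigma-w_j)\ge(b_j-e_\sigma)\left(e_\sigma-e_s-\tfrac32\right)\ge2\cdot\tfrac12=1.\qquad∎$$

**Theorem 8.** *Let $p\ge2$, and let $G$ be a graph with $m$ edges and no isolated vertices. There is an instance with $31m$ jobs of length $p$ for which a face of $P$ is affinely isomorphic to the stable set polytope of $G$.*

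*Proof.* By Lemma 7, the inequality $\Phi(C)\ge0$ defines a face of $P$. This face is spanned by the schedules in which every movable job occupies one of its ends.

On a cycle $\Gamma_v$, there are just two ways to fill every position in this manner. Either each job takes the end that comes first in the cyclic direction, and we put $x_v=1$, or each job takes its other end, and we put $x_v=0$.

Suppose that $x_v=1$, and let $s$ be a gap position of $v$. It holds the job that joins $s$ to its successor on $\Gamma_v$. If $s$ is first in its gap, this successor is $\rho(s)$, so the job completes at $a_j$ and is late. If $s$ is second, the successor is $\lambda(s)$, so the job completes at $b_j$ and is early. When $x_v=0$, late and early are interchanged.

Consequently, the two jobs in the gap of an edge $uv$ overlap if and only if $x_u=x_v=1$. No other overlap can occur. Thus $x$ yields a feasible schedule if and only if it is the incidence vector of a stable set.

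The completion time of each job of $\Gamma_v$ is a nonconstant affine function of $x_v$. Hence the map from $x$ to $C$ is affine and injective. ∎

**Theorem 9.** *For every fixed $p\ge2$, the problem $1|r_j,d_j,p_j=p|\sum_jw_jC_j$ is strongly NP-hard. This holds for feasible instances with deadlines $O(n)$ and positive integer weights $O(n^4)$.*

*Proof.* We reduce from computing the maximum size $\alpha(G)$ of a stable set. For each vertex $v$, choose one job $j$ of $\Gamma_v$. Let $\xi_v(C)$ be whichever of
$$\frac{C_j-a_j}{b_j-a_j}\qquad\text{and}\qquad\frac{b_j-C_j}{b_j-a_j}$$
equals $x_v$ on the face of Theorem 8. Then $0\le\xi_v(C)\le1$ for every feasible schedule. Put
$$F(C)=|V|\,\Phi(C)-\sum_v\xi_v(C).$$
By Lemma 7, $F\ge0$ for schedules outside the face. On the face, $F=-\sum_vx_v$. Hence the minimum of $F$ is $-\alpha(G)$.

Write $F(C)=\sum_j\omega_jC_j-\gamma$. We have $0\le\omega_j=O(|V|T)$ for all $j$. Let $K=nT+1$, and take the positive integer weights $W_j=\lfloor K\omega_j\rfloor+1$. These are $O(n^4)$ for fixed $p$. For every feasible schedule,
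$$0<\frac1K\sum_jW_jC_j-\gamma-F(C)\le\frac{nT}K<1 .$$
If $Z$ is the minimum of $\sum_jW_jC_j$, it follows that $\alpha(G)=-\lfloor Z/K-\gamma\rfloor$. ∎

Taking $p=2$ and halving all times shows that the problem with unit jobs is strongly NP-hard once release dates and deadlines may be half-integral. The integrality of the windows is therefore essential for the reduction to an assignment problem, unless P = NP.

## 4 Additional results

The instance in Theorem 8 has linear size, and this gives two quantitative bounds. The extension complexity of a polytope is the least number of facets of a polytope that projects onto it.

**Corollary 10.** *Fix $p\ge2$.*

1. *For infinitely many $n$, there are instances with $n$ jobs and deadlines $O(n)$ for which $P$ has extension complexity $2^{\Omega(n/\log n)}$.*
2. *Under the Exponential Time Hypothesis, $1|r_j,d_j,p_j=p|\sum_jw_jC_j$ cannot be solved in time $2^{o(n)}$, even with polynomially bounded data.*

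*Proof.* Göös, Jain and Watson [10] give graphs of bounded degree whose stable set polytopes have extension complexity $2^{\Omega(|V|/\log|V|)}$. Passing to a face does not increase extension complexity, so part 1 follows from Theorem 8.

Under the Exponential Time Hypothesis, $\alpha(G)$ cannot be computed in time $2^{o(|V|+|E|)}$ [11]. Part 2 thus follows from the proof of Theorem 9. ∎

On these instances the usual time-indexed relaxations have polynomial size. By part 1, no polynomial number of additional variables and constraints makes their projection equal to $P$.

We end by returning to unit jobs. With release dates alone, the problem is solved greedily in $O(n\log n)$ time [9]. With deadlines as well, it is an assignment problem of a seemingly special kind, since the allowed slots form intervals and the costs are products $w_jt$. In fact it contains every assignment problem, with only a linear increase in size.

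**Theorem 11.** *Let $G$ be a bipartite graph with color classes $X$ and $Y$ and edge set $E$, and suppose that $G$ has a perfect matching. There is an instance with $|X|+|E|$ unit jobs for which a face of $P$ is affinely isomorphic to the perfect matching polytope of $G$.*

*Proof.* The slots $1,\dots,|E|$ correspond to the edges, ordered so that the edges at each $u\in X$ form a consecutive *group*. They are followed by one slot for each $v\in Y$. Each $u\in X$ is a job whose window is its group. Each edge $e=uv$ is a job whose window extends from the slot of $e$ to the slot of $v$. There are $n=|X|+|E|$ jobs and equally many slots.

Let $\pi$ be a concave piecewise linear function on $[1,n]$ with integer values at the slots, chosen as follows. Its slope drops by 1 at every slot $1<t<n$, except at those strictly inside a group, where it does not change. Let $L_j$ be an affine function that agrees with $\pi$ at both ends of the window of $j$. By concavity, every feasible schedule satisfies
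$$\sum_{t=1}^n\pi(t)-\sum_jL_j(C_j)=\sum_j\bigl(\pi(C_j)-L_j(C_j)\bigr)\ge0 .\tag{6}$$

The term of a job $u\in X$ is always zero. If the window of an edge job has interior slots, then its second to last slot is a breakpoint of $\pi$. In that case $\pi-L_j$ is positive at all interior slots, and indeed at least $1/n$. Thus (6) is tight if and only if every edge job is at an end of its window.

In such a schedule, let $x_e=1$ if job $e$ is at its right end, and $x_e=0$ otherwise. Each slot $v\in Y$ is taken by exactly one edge at $v$. In the group of $u$, exactly one slot is vacated, namely the one taken by job $u$. Hence $x$ is the incidence vector of a perfect matching, and every perfect matching arises in this way.

Finally, $C_u=\sum_{e\ni u}\mathrm{slot}(e)\,x_e$, and $C_e$ is a nonconstant affine function of $x_e$. The map from $x$ to $C$ is therefore affine and injective. ∎

Given edge costs, we can express each $x_e$ through $C_e$ and add a large multiple of the left side of (6) to the objective, as in the proof of Theorem 9. The weights can be made positive, because $\sum_jC_j$ is constant. An algorithm for unit jobs with time windows that uses $O(n\log n)$ arithmetic operations would thus solve minimum-cost bipartite perfect matching in $O(|E|\log|E|)$ operations.
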